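\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,array,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\jj}{\mathrm{j}}

\begin{document}
\title{Modulo Sampling of FRI Signals:\\ Elementary Identifiability Proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A modulo operation keeps a signal within the range of a converter, but it may
give two different signals the same samples. Mulleti and Eldar showed that a
trigonometric polynomial of order $K$ is determined, up to a constant, by $N$
uniform modulo samples of one period if $N$ is a prime larger than $2K+1$. From
this they derived guarantees for finite-rate-of-innovation (FRI) signals. Their
proof quotes the irreducibility of cyclotomic polynomials. We give a short proof
that needs only the binomial theorem, a dimension count and one inner product.
For $L$ pulses filtered by a sum-of-sincs kernel of order $K$, one nonnegative
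test polynomial then settles both the case $K\ge 2L$ and the case of positive
amplitudes with $K\ge L$. These FRI guarantees hold under the prime sampling
condition, and also from $2K+1$ samples at or above the critical rate when the
amplitudes and kernel coefficients obey the bounds of the original statement.
Two further clauses of that statement, on gridded delays and on failure at the
critical rate, are false as printed. We show why and prove corrected versions.
\end{abstract}

\section{Introduction}
A finite-rate-of-innovation (FRI) signal made of $L$ delayed and scaled copies of
a known pulse has $2L$ parameters. After suitable filtering, these can be found
from about $2L$ samples \cite{vetterli}. The sum-of-sincs (SoS) kernel \cite{tur}
is a compactly supported filter for this task, and its output on the observation
window is a trigonometric polynomial. In modulo sampling \cite{bhandari}, the
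output is folded into $[-\lambda,\lambda)$ before it is sampled. Each sample is
then known only modulo $2\lambda$, and uniqueness has to be proved again.

Mulleti and Eldar \cite{ME} did so in two stages. Their central result
\cite[Thm.~2]{ME} is that $N$ uniform modulo samples of one period determine a
trigonometric polynomial of order $K$ up to a constant, provided that $N>2K+1$ is
prime. The second stage \cite[Thm.~3]{ME} removes the constant for FRI signals.
It uses annihilating filters when $K\ge2L$, a result of \cite{naaman} when the
delays are on a grid, and the Carath\'eodory--Toeplitz theorem with an eigenvalue
argument when the amplitudes are positive. Zhang et al.\ \cite{zhang} later
extended the first stage to a criterion for general $N$.

Two features account for most of the work behind these proofs.
\begin{itemize}
\item In both \cite{ME} and \cite{zhang}, the prime case rests on the
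irreducibility of $\Phi_N(z)=1+z+\dots+z^{N-1}$, a theorem of Gauss. This is the
whole difficulty of the first stage (see Section~\ref{sec:compare}). Its usual
proofs \cite{weintraub} need the factorization theory of integer polynomials.
\item The second stage calls on a different body of results for each class of
signals.
\end{itemize}

This paper replaces both stages by direct arguments. No cited result is used in
any proof. The contributions are as follows.
\begin{itemize}
\item We prove \cite[Thm.~2]{ME} in full (Theorem~\ref{thm:tp}). A failure of
uniqueness gives two orthogonal integer sequences. Repeated differencing turns
them into nonzero constants modulo $N$, and one inner product shows that this is
impossible.
\item We prove the FRI guarantees for $K\ge2L$, and for positive amplitudes with
$K\ge L$, from a single identity (Theorem~\ref{thm:fri}). We cover both the
hypotheses printed in \cite[Thm.~3]{ME}, which bound the amplitudes and the
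kernel coefficients, and those used in its proof, which require a full period
with a prime number of samples.
\item Two clauses of \cite[Thm.~3]{ME} cannot be proved as printed, because they
are false. The on-grid guarantee for $K\ge L$ fails for some grids. We prove it
for grids with a prime number $M>2L$ of points per period, and for all but
countably many grid spacings. The claim of non-identifiability at the critical
rate fails under the coefficient bound. Without that bound, we prove it for a
suitable kernel.
\end{itemize}

Section~\ref{sec:problem} fixes the model. Section~\ref{sec:ident} contains the
results and their proofs. Section~\ref{sec:compare} compares the proofs with
earlier ones and credits the ideas they borrow, and Section~\ref{sec:concl}
concludes.

We write $\mathcal M_\lambda(a)=((a+\lambda)\bmod 2\lambda)-\lambda$, where
$\lambda>0$. Thus $\mathcal M_\lambda(a)=\mathcal M_\lambda(b)$ exactly when
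$a-b\in2\lambda\mathbb Z$. Sums and inner products of periodic sequences are
taken over one period, $\mathbf 1$ is the all-one sequence, and
$(\Delta x)[n]=x[n+1]-x[n]$. Given $T_d>0$, put $\omega_0=2\pi/T_d$. A
trigonometric polynomial of order $K$ is any sum
$q(t)=\sum_{|k|\le K}q_ke^{\jj k\omega_0t}$. It equals $z^{-K}$ times a
polynomial of degree at most $2K$ in $z=e^{\jj\omega_0t}$. Hence it is constant
if it takes the same value at $2K+1$ points that are distinct modulo $T_d$.

\section{Problem Statement}
\label{sec:problem}
We use the model of \cite{ME}. The signal is
\begin{equation}
f(t)=\sum_{\ell=1}^L a_\ell\,h(t-t_\ell),
\end{equation}
and the SoS kernel is $g(t)=\sum_{|k|\le K}c_ke^{\jj k\omega_0t}$ on $[0,T_g]$
and zero elsewhere, with $c_{-k}=c_k^*$ and $T_g>T_h+T_d$. The standing
assumptions are these.
\begin{enumerate}
\item[A1] The known real pulse $h$ is supported in $[0,T_h]$, and
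$\alpha_h=\int|h|$ is finite. Its Fourier transform is $H$.
\item[A2] The number $L\ge1$ is known, the amplitudes $a_\ell$ are real and
nonzero, and the delays $t_\ell\in(0,T_d]$ are distinct.
\item[A3] The weights $w_k=c_kH(k\omega_0)$ are nonzero for $1\le|k|\le K$.
\end{enumerate}
If $t\in[T_h+T_d,T_g]$, then $t-\tau\in[0,T_g]$ for every $\tau$ in the support
of $f$. On this window, $f*g$ therefore agrees with the real trigonometric
polynomial
\begin{equation}
y(t)=\sum_{|k|\le K}w_k\,s[k]\,e^{\jj k\omega_0t},\quad
s[k]=\sum_{\ell=1}^La_\ell e^{-\jj k\omega_0t_\ell}.
\label{eq:y}
\end{equation}
We observe $\mathcal M_\lambda(y(nT_s))$ for consecutive integers $n$ with $nT_s$
in the window. A class of signals is \emph{identifiable} if any two of its
members with the same observations have the same parameter set
$\{(a_\ell,t_\ell)\}$. Hats mark the quantities of a second signal.

\section{Identifiability From Modulo Samples}
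\label{sec:ident}

\subsection{Uniqueness of Trigonometric Polynomials}
The first result is \cite[Thm.~2]{ME}.

\begin{theorem}[Identifiability of Trigonometric Polynomials]
\label{thm:tp}
Let $y$ be a real trigonometric polynomial of order $K$. Let $N=2K'+1$ and
$T_s=T_d/N$.
\begin{enumerate}
\item If $K'\le K$, the modulo samples do not determine the samples $y(nT_s)$.
For $K'\ge1$, they do not even determine them up to a constant.
\item If $K'>K$ and $N$ is prime, any $N$ consecutive modulo samples determine
$y$ up to an additive constant in $2\lambda\mathbb Z$.
\end{enumerate}
\end{theorem}

Primality enters through the following lemma.

\begin{lemma}
\label{lem:shift}
Let $p$ be prime, and let $d$ be a nonconstant $p$-periodic integer sequence.
Then $\mathbf 1$ and the shifts of $d$ span the space $\mathbb C^p$ of all
$p$-periodic sequences.
\end{lemma}

\begin{proof}
Suppose not. The integer matrix with these sequences as rows has rank less than
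$p$, so some nonzero integer sequence $v$ is orthogonal to all of them. Put
$u=\Delta d\neq0$. Then
\begin{quote}
$(*)$\quad $u$ and $v$ have zero sum, and every shift of $u$ is orthogonal to
every shift of $v$.
\end{quote}
Property $(*)$ survives if either sequence is rescaled or is replaced by its
difference.

Divide each of $u,v$ by the greatest common divisor of its entries, so that
neither is zero modulo $p$. Since $p$ divides $\binom pi$ for $0<i<p$, every
$p$-periodic integer sequence $x$ satisfies
\begin{equation}
(\Delta^px)[n]\equiv x[n+p]-x[n]=0\pmod p.
\label{eq:binom}
\end{equation}
We may therefore replace $u$ by the last of $u,\Delta u,\Delta^2u,\dots$ that is
not zero modulo $p$, and likewise $v$. Now $\Delta u\equiv\Delta v\equiv0$. So
there are integers $a,b$, not divisible by $p$, with $u[n]\equiv a$ and
$v[n]\equiv b\pmod p$ for all $n$. By $(*)$,
\begin{equation}
\sum_{n=0}^{p-1}(u[n]-a)(v[n]-b)=p\,ab.
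\label{eq:inner}
\end{equation}
The left side is divisible by $p^2$ and the right side is not.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tp}]
\emph{Necessity:} If $K'\le K$, add to $y$ the polynomial
\begin{equation}
\frac{2\lambda}{N}\sum_{|k|\le K'}e^{\jj k\omega_0t}.
\label{eq:dirichlet}
\end{equation}
Its value at $nT_s$ is $2\lambda$ if $N$ divides $n$, and zero otherwise. Exactly
one sample per period changes, and no modulo sample does.

\emph{Sufficiency:} Let $y$ and $\hat y$ share $N$ consecutive modulo samples.
Then $d[n]=(y-\hat y)(nT_s)/(2\lambda)$ is an $N$-periodic integer sequence. Its
shifts and $\mathbf 1$ lie in the span of the $2K+1<N$ sequences
$e^{\jj2\pi kn/N}$, $|k|\le K$. By Lemma~\ref{lem:shift}, $d$ is constant. Thus
$y-\hat y$ equals $2\lambda d[0]$ at $N>2K$ points of a period, and hence
everywhere.
\end{proof}

\subsection{Uniqueness of FRI Signals}
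By \eqref{eq:y}, knowing $y$ up to a constant gives $s[k]$ for $1\le|k|\le K$.
The next lemma deals with the missing value $s[0]$.

\begin{lemma}
\label{lem:sign}
Let $\tau_1,\dots,\tau_R\in(0,T_d]$ be distinct, and let $b_1,\dots,b_R$ be
nonzero reals with sum $m\ge0$. Suppose that
$\sum_ib_ie^{\jj k\omega_0\tau_i}=0$ for $1\le|k|\le K$. Then every trigonometric
polynomial $q$ of order $K$, with constant coefficient $q_0$, satisfies
\begin{equation}
\sum_{i=1}^Rb_i\,q(\tau_i)=m\,q_0.
\label{eq:test}
\end{equation}
If at most $K$ of the $b_i$ are positive, then $R=0$.
\end{lemma}

\begin{proof}
Identity \eqref{eq:test} follows by linearity. For the second claim, apply it to
\[
q(t)=\prod_{i:\,b_i>0}\bigl(1-\cos\omega_0(t-\tau_i)\bigr).
\]
This polynomial is nonnegative, and on $(0,T_d]$ it vanishes exactly at the
$\tau_i$ with $b_i>0$. Its mean $q_0$ is positive. The left side of
\eqref{eq:test} is at most zero and the right side is at least zero, so both
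vanish. Hence no $b_i$ is negative and $m=0$, which forces $R=0$.
\end{proof}

We consider two sampling conditions.
\begin{enumerate}
\item[S1] $T_s=T_d/(2K'+1)$, where $K'>K$ and $2K'+1$ is prime, and at least
$2K'+1$ samples are observed.
\item[S2] $T_s\le T_d/(2K+1)$, at least $2K+1$ samples are observed, all signals
in the class obey a known bound $|a_\ell|\le a_{\max}$, and
\begin{equation}
\sum_{k=1}^Kk|c_k|\le\frac{\lambda}{2\omega_0T_sLa_{\max}\alpha_h}.
\label{eq:coef}
\end{equation}
\end{enumerate}
The proof of \cite[Thm.~3]{ME} works under S1, whereas its printed hypotheses
imply S2. The following theorem covers both.

\begin{theorem}[Identifiability of FRI Signals]
\label{thm:fri}
Assume A1--A3, $K\ge L$, and either S1 or S2. The FRI signals are identifiable
from their modulo samples in each of the following cases.
\begin{enumerate}
\item[(a)] $K\ge2L$.
\item[(b)] The delays lie on a known grid $\gamma\mathbb Z$, $\gamma>0$, where
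either $\gamma=T_d/M$ for a prime $M>2L$, or $e^{\jj\omega_0\gamma}$ is
transcendental. (The latter holds for all but countably many $\gamma$.)
\item[(c)] The amplitudes are positive.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $f$ and $\hat f$ have the same observations.

\emph{Unfolding:} We claim that $y-\hat y$ is constant. Under S1, this is
Theorem~\ref{thm:tp}. Under S2, use $|w_ks[k]|\le|c_k|La_{\max}\alpha_h$ and
$|e^{\jj\theta}-1|<\theta$ for $\theta>0$. With \eqref{eq:y} and \eqref{eq:coef},
these give $|y(t+T_s)-y(t)|<\lambda$, and the same holds for $\hat y$. At the
observed instants, $y-\hat y$ takes values in $2\lambda\mathbb Z$, and
consecutive values differ by less than $2\lambda$. They are therefore equal. The
first $2K+1$ instants are distinct modulo $T_d$, which proves the claim.

By A3, $s[k]=\hat s[k]$ for $1\le|k|\le K$. Merge equal delays and drop zero
terms to write
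\[
\sum_{\ell=1}^L\bigl(a_\ell\delta(t-t_\ell)-\hat a_\ell\delta(t-\hat t_\ell)\bigr)
=\sum_{i=1}^Rb_i\delta(t-\tau_i),
\]
where $R\le2L$. Exchanging $f$ and $\hat f$ if needed, we have $m=\sum_ib_i\ge0$.
We must show that $R=0$. By Lemma~\ref{lem:sign}, it suffices that at most $K$ of
the $b_i$ be positive.

\emph{Cases (a) and (c):} In (a), $R\le2L\le K$. In (c), a positive $b_i$ can
occur only at one of the $L\le K$ delays of $f$.

\emph{Case (b):} It suffices to show that $m=0$, since we may then exchange the
signals so that at most $R/2\le K$ of the $b_i$ are positive. Let
$z_1,\dots,z_{2L}$ be the values of $e^{\jj\omega_0t}$ at the delays of $f$ and
$\hat f$, listed with repetition. Take
\[
q(t)=e^{-\jj L\omega_0t}\prod_{r=1}^{2L}\bigl(e^{\jj\omega_0t}-z_r\bigr)
\]
in \eqref{eq:test} to get $mq_0=0$. Here $(-1)^Lq_0$ is a sum of $\binom{2L}L$
powers of $\zeta=e^{\jj\omega_0\gamma}$, so $q_0\neq0$ if $\zeta$ is
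transcendental. If $\gamma=T_d/M$, collect equal powers to write
$(-1)^Lq_0=\sum_{n=0}^{M-1}d[n]\zeta^n$. The integers $d[n]$ are not all equal,
because their sum $\binom{2L}L$ is not divisible by the prime $M>2L$. If $q_0$
were zero, then $\mathbf 1$ and all cyclic shifts of $d$ would lie in the
hyperplane $\sum_nx[n]\zeta^n=0$, contrary to Lemma~\ref{lem:shift}. So
$q_0\ne0$ in both cases, and $m=0$.
\end{proof}

\subsection{Two Corrections to the Original Statement}
Cases (a) and (c) contain clauses 2(a) and 2(c) of \cite[Thm.~3]{ME} with no
loss. The other two clauses have to be changed.

\subsubsection{On-grid delays}
Clause 2(b) places no condition on the grid. A rescaling of an example in
\cite[Sec.~IV-B]{ME} shows that some condition is needed. Let $K=L$ and
$\gamma=T_d/(2L)$. Give $f$ the amplitude $A>0$ at the delays
$\gamma,\dots,L\gamma$, and give $\hat f$ the amplitude $-A$ at
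$(L+1)\gamma,\dots,2L\gamma$. Then
\[
s[k]-\hat s[k]=A\sum_{\ell=1}^{2L}e^{-\jj\pi k\ell/L}=0,\qquad1\le|k|\le L,
\]
so $y-\hat y=2LAc_0H(0)$. For a pulse with $H(0)\ne0$, choose
$c_0=\lambda/(LAH(0))$. This choice is compatible with \eqref{eq:coef}, which
does not involve $c_0$. Then $y-\hat y=2\lambda$, and these two on-grid signals
have the same modulo samples at every rate.

\subsubsection{The critical rate}
Clause 1, under the standing assumption $K'\ge K$, asserts non-identifiability
when $K'=K$. This is false under the printed hypotheses, since S2 allows
$T_s=T_d/(2K+1)$.

Without \eqref{eq:coef}, the clause holds in the sense that $K'>K$ cannot be
relaxed to $K'\ge K$ in S1. Let $T_s=T_d/(2K+1)$. For any pulse with
$H(k\omega_0)\ne0$ for $|k|\le K$, choose $c_k=1/H(k\omega_0)$. Take a signal
with positive amplitudes and $t_1=T_d$, and increase $a_1$ by $2\lambda/(2K+1)$.
This adds \eqref{eq:dirichlet}, with $K'=K$, to $y$, so the modulo samples do not
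change. The example works for every $K\ge L$, and its delays can be put on any
grid $(T_d/M)\mathbb Z$ with $M\ge L$.

\section{A Comparison of Proofs}
\label{sec:compare}
Table~\ref{tab} lists what each proof uses.

\begin{table}[!t]
\centering\footnotesize
\caption{Ingredients of the Identifiability Proofs}
\label{tab}
\begin{tabular}{|m{1.45cm}|m{3.3cm}|m{2.6cm}|}
\hline
Step & Proof in \cite{ME} & This paper\\ \hline
Unfolding, $N$ prime & Fourier inversion, minimal polynomials, polynomial
division, irreducibility of $\Phi_N$ (quoted) & Dimension count, congruence
\eqref{eq:binom}, sum \eqref{eq:inner}\\ \hline
$K\ge2L$ & Annihilating filter, ranks of Vandermonde and Toeplitz matrices &
Identity \eqref{eq:test}\\ \hline
Positive amplitudes & The same, with an eigenvalue lemma and the
Carath\'eodory--Toeplitz theorem (quoted) & Identity \eqref{eq:test}\\ \hline
On-grid delays & Quoted from \cite{naaman} & Identity \eqref{eq:test} and
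Lemma~\ref{lem:shift}, for the grids in (b)\\ \hline
\end{tabular}
\end{table}

Theorem~\ref{thm:tp} follows quickly once Gauss's theorem is granted, but
granting it assumes the whole difficulty. Indeed, let $N=2K+3$ be prime. Suppose
that a nonzero integer polynomial $\sum_nd[n]z^n$ of degree less than $N-1$
vanishes at $e^{\jj2\pi(K+1)/N}$. The $N$-point discrete Fourier transform of $d$
then vanishes at $\pm(K+1)$. Hence $2\lambda d$ is the sample sequence of a real
trigonometric polynomial of order $K$ whose modulo samples are all zero. Since
$d[N-1]=0$, this sequence is not constant, contrary to Theorem~\ref{thm:tp}. So
every proof of Theorem~\ref{thm:tp} also proves that $\Phi_N$ is irreducible, and
a fair comparison must count that step.

The classical proofs of Gauss, Kronecker, Sch\"onemann and Eisenstein
\cite{weintraub}, and the recent determinant proof of Moshaiov \cite{moshaiov},
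exclude a factorization over the integers. Gauss's lemma is needed to pass to the
rationals. Minimal polynomials, division and Fourier inversion are then needed to
return to the samples. Another route uses the ramification of the prime in the
cyclotomic field \cite{lemmermeyer}. The proof of Lemma~\ref{lem:shift} needs
none of these steps. It works directly with integer sequences and involves no
factorization and no root of unity.

Several ideas are borrowed. The statement of Lemma~\ref{lem:shift} is a form of
Gauss's theorem, familiar from the theory of circulant matrices \cite{kra}.
Congruence \eqref{eq:binom} is the identity $(z-1)^p\equiv z^p-1\pmod p$ behind
the Sch\"onemann--Eisenstein proof, which also ends in a contradiction modulo
$p^2$. Our contribution is to reach that contradiction from orthogonality, through
\eqref{eq:inner}. We have not seen this argument elsewhere.

Testing against a nonnegative polynomial that vanishes at the spikes is a
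classical device in moment problems, and it appears in sparse recovery in
\cite{fuchs,decastro}. Lemma~\ref{lem:sign} adapts it to an unknown zeroth
coefficient by fixing the sign of $m$. Unfolding under S2 is Itoh's argument
\cite{itoh}, with the bound used for the algorithm in \cite[Sec.~V]{ME}. The
prime-grid part of case (b) can also be deduced from Chebotar\"ev's theorem on
Fourier minors \cite{tao}. The criterion of \cite{zhang} for composite $N$ goes
beyond \cite{ME} and is not reproved here.

\section{Conclusions}
\label{sec:concl}
With a prime number $N>2K+1$ of uniform samples per period, uniqueness of
unfolding up to a constant follows from repeated differencing and one inner
product. One identity for test polynomials then identifies an FRI signal if
$K\ge2L$, or if $K\ge L$ and either the amplitudes are positive or the delays lie
on one of the grids in Theorem~\ref{thm:fri}. Under the amplitude and coefficient
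bounds of S2, the same FRI guarantees hold without primality. For $K=L$, an
arbitrary grid is not enough.

\begin{thebibliography}{99}
\bibitem{vetterli} M.~Vetterli, P.~Marziliano, and T.~Blu, ``Sampling signals
with finite rate of innovation,'' \emph{IEEE Trans. Signal Process.}, vol.~50,
no.~6, 2002.
\bibitem{tur} R.~Tur, Y.~C. Eldar, and Z.~Friedman, ``Innovation rate sampling of
pulse streams with application to ultrasound imaging,'' \emph{IEEE Trans. Signal
Process.}, vol.~59, no.~4, 2011.
\bibitem{bhandari} A.~Bhandari, F.~Krahmer, and R.~Raskar, ``On unlimited
sampling and reconstruction,'' arXiv:1905.03901, 2019.
\bibitem{ME} S.~Mulleti and Y.~C. Eldar, ``Modulo sampling of FRI signals,''
arXiv:2207.08774, 2022.
\bibitem{naaman} H.~Naaman, S.~Mulleti, and Y.~C. Eldar, ``FRI-TEM: Time encoding
sampling of finite-rate-of-innovation signals,'' arXiv:2106.05564, 2021.
\bibitem{zhang} Q.~Zhang, J.~Zhu, F.~Qu, Z.~Zhu, and D.~W. Soh, ``On the
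identifiability from modulo measurements under DFT sensing matrix,''
arXiv:2401.00194, 2024.
\bibitem{weintraub} S.~H. Weintraub, ``Several proofs of the irreducibility of
the cyclotomic polynomials,'' \emph{Amer. Math. Monthly}, vol.~120, 2013.
\bibitem{moshaiov} T.~Moshaiov, ``An alternative proof for the irreducibility of
the $p$-th cyclotomic polynomial,'' arXiv:2210.15467, 2022.
\bibitem{lemmermeyer} F.~Lemmermeyer, ``Harbingers of Artin's reciprocity law.
II. Irreducibility of cyclotomic polynomials,'' arXiv:1202.5776, 2012.
\bibitem{kra} I.~Kra and S.~R. Simanca, ``On circulant matrices,'' \emph{Notices
Amer. Math. Soc.}, vol.~59, no.~3, 2012.
\bibitem{fuchs} J.-J. Fuchs, ``Sparsity and uniqueness for some specific
under-determined linear systems,'' in \emph{Proc. IEEE ICASSP}, 2005.
\bibitem{decastro} Y.~de~Castro and F.~Gamboa, ``Exact reconstruction using
Beurling minimal extrapolation,'' \emph{J. Math. Anal. Appl.}, vol.~395, 2012.
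\bibitem{itoh} K.~Itoh, ``Analysis of the phase unwrapping algorithm,''
\emph{Appl. Opt.}, vol.~21, no.~14, 1982.
\bibitem{tao} T.~Tao, ``An uncertainty principle for cyclic groups of prime
order,'' \emph{Math. Res. Lett.}, vol.~12, 2005.
\end{thebibliography}
\end{document}
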